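# Power limits of exact tests of differential test functioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differential test functioning (DTF) can be quantified by the difference $\Delta$ between a naive and a robust estimand of impact. The hypothesis $\Delta=0$ holds when no item exhibits differential item functioning (DIF), and also when DIF cancels over items. Suppose that at most $s$ of $m$ items exhibit DIF, with $2\le s<m/2$, and call a test *exact* if it rejects at the nominal rate throughout this hypothesis. A Wald test that was free of post-selection error would be exact. This paper obtains three results about exact tests in the limiting normal model for the item-level scaling functions. First, their power is bounded for every covariance matrix. With 30 items and $s=14$, an exact 5% test has power at most .065 where a test that knows the DIF pattern has power .80. Second, the smallest $\Delta$ that an exact test can detect uniformly is of order $\sigma(s/m)\sqrt{\log(m/s)}$, where $\sigma$ is the item-specific standard error. This result assumes an exchangeable or similarly well-conditioned covariance matrix, and alternatives whose proportion of DIF is bounded away from 1/2. The rate is attained by a small correction to an item-by-item analysis. Third, when the estimated scaling functions are independent, the threshold for exact tests of impact itself is determined, including its constant.

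## 1 Introduction

Group comparisons in item response theory (IRT) are usually protected against DIF by testing each item and setting aside those that are flagged. Halpin (2024b) proposed a more direct route. Each item provides an estimate of impact, the standardized group-mean difference on the latent trait. The unweighted mean of these estimates is compared with a robust average (Halpin, 2024a), and the difference $\Delta$ is evaluated with a Wald test. The procedure is intended to tolerate DIF in any minority of items, to dispense with item-by-item analysis, and to avoid post-selection error. In simulations it was much less powerful than a test that knew which items had DIF, which was read as evidence that better tests might be found.

This paper asks how good such a test can be. Post-selection error arises when DIF is of the same order as the standard errors (Leeb & Pötscher, 2005). A Wald statistic avoids it only if the standard normal reference distribution remains correct for DIF of that order, including DIF that cancels. The rejection rate must then equal the nominal level throughout the null hypothesis. Tests with this property are traditionally called similar, and are called exact here.

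The main result is that, for well-conditioned covariance matrices, exact tests cannot improve on item-by-item analysis by more than a constant factor in the worst case. An exact test has almost no power against randomly located DIF that is somewhat too small to be flagged, however many items accumulate it. Conversely, a test that flags items and sums their estimated DIF can be made exact at a negligible cost in power.

The closest earlier work falls into three groups.

- *Pointwise or conservative inference.* Burman et al. (2026) derive Wald intervals for a smoothed mode, and note that their guarantee is not uniform. Guo (2023) and Wang et al. (2026) obtain uniform coverage of at least the nominal level. Kotekal and Gao (2024) determine the optimal estimation rate, which provides the benchmark used in Section 4.
- *General limits.* Hirano and Porter (2012) rule out regular estimation of non-differentiable functionals. Andrews (2012) shows that similar tests of moment inequalities exist but have poor power.
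- *Exact tests on a union of subspaces.* Miles and Chambaz (2021) and van Garderen and van Giersbergen (2021) construct similar tests of the hypothesis that one of two normal means is zero.

These results do not say how the cost of exactness depends on $m$ and $s$, and they do not address cancellation. Cancellation turns out to change the rate.

The next section sets up the problem. The three theorems are then presented, followed by a numerical example. Proofs are in the Appendix.

## 2 Exact tests of DTF

Consider the two-parameter logistic (2PL) model $\operatorname{logit}(p_{gi})=a_{gi}\theta_g+b_{gi}$, for groups $g=1,2$ and items $i=1,\dots,m$. Each group has $n$ respondents, and $\theta_g$ is standard normal. The item-level scaling functions are

$$\delta_i=\frac{b_{1i}-b_{2i}}{\sqrt{(a_{1i}^2+a_{2i}^2)/2}} .$$

Following Halpin (2024b), DIF is measured by the difference between $\delta_i$ and the true impact, and $\Delta$ is the mean of these differences.

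Fix a DIF-free parameter value with impact $\delta^\circ$, and let $\delta_i=\delta^\circ+\mu_i/\sqrt n$. As $n\to\infty$, the vector with entries $\sqrt n(\hat\delta_i-\delta^\circ)$ converges in distribution to

$$X\sim N(\mu,\Sigma),\qquad \mu=d\mathbf 1+c, \tag{1}$$

where:

- $d$ is the local impact.
- $c$ is the vector of DIF effects. It is *$s$-sparse*, meaning that it has at most $s$ non-zero entries.
- $2\le s<m/2$, so that $\mu$ determines $d$ and $c$.
- $\Sigma$ is positive definite.

From here on, effects and standard errors are in units of $n^{-1/2}$, and $\Delta=m^{-1}\sum_i c_i$. Section 8.1 shows that power bounds in (1) also apply to tests that use the full item responses.

A test $\phi(X)\in[0,1]$ gives the probability of rejection, and its power function is $\pi(\mu)=E_\mu\phi$. Fix $\alpha\in(0,1)$. The test is **exact for DTF** if

$$\pi(d\mathbf 1+c)=\alpha\quad\text{for every } d \text{ and every $s$-sparse } c \text{ with } \textstyle\sum_i c_i=0. \tag{2}$$

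It is **exact for impact** if $\pi(c)=\alpha$ for every $s$-sparse $c$. The null hypothesis in that case is $d=0$.

Condition (2) holds for any test based on a statistic with a single limiting distribution throughout the null hypothesis, provided that it is calibrated to level $\alpha$. It also holds for every unbiased test, because $\pi$ is continuous and each null point is a limit of alternatives. Thus any level-$\alpha$ test that exceeds the bounds below has power less than $\alpha$ against some genuine DTF.

## 3 A bound on power

The evidence against the DIF-free model is summarized by the noncentrality

$$\lambda=\min_{d'}\;(\mu-d'\mathbf 1)^\top\Sigma^{-1}(\mu-d'\mathbf 1).$$

An oracle who knows the DIF pattern up to a scalar multiple can form a $z$-statistic with mean $\sqrt\lambda$. The resulting two-sided 5% test has power .80 at $\lambda=7.85$.

**Theorem 1.** *For any $\Sigma$, any $\mu$, and any test that is exact for DTF,*

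$$\arcsin\sqrt{\pi(\mu)}\le\arcsin\sqrt\alpha+\arcsin\sqrt p,\qquad p=P\{\mathrm{Poisson}(\lambda/4)>s/2\}.$$

*The same bound holds for tests that are exact for impact, with $\lambda=\mu^\top\Sigma^{-1}\mu$.*

If $s\to\infty$ and $\limsup\lambda/s<2$, then $p\to0$ and the power is at most $\alpha+o(1)$. A test that tolerates DIF in any minority of items therefore needs a noncentrality of about $m$. This is so even if the test was designed for the particular alternative $\mu$.

## 4 A rate-optimal exact test of DTF

Let $\Pi=I-\mathbf 1\mathbf 1^\top/m$. Write $\underline\sigma^2$ for the smallest eigenvalue of $\Sigma$ and $\bar\sigma^2$ for the largest eigenvalue of $\Pi\Sigma\Pi$. An exchangeable matrix $\Sigma=\sigma^2I+\tau^2\mathbf 1\mathbf 1^\top$ allows for sampling error that is shared by all items, and has $\underline\sigma=\bar\sigma=\sigma$. Put $\ell=\log(m/s)$.

**Theorem 2.**

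*(a) Let $1\le k\le s$. Suppose that $k$ items, chosen uniformly at random, have a common DIF effect of magnitude at most $\tfrac12\underline\sigma\sqrt\ell$, and the rest have none. For any $d$, every test that is exact for DTF has average power at most*

$$\alpha+\tfrac12\sqrt\alpha\;2^{-s/2}.$$

*(b) Let $\beta\in(0,1)$ and $\zeta\in(0,1/4]$. There is a constant $C$, depending only on $\alpha,\beta,\zeta$, such that some test is exact for DTF and has power at least $1-\beta$ whenever at most $\min\{s,(1/2-\zeta)m\}$ items exhibit DIF and*

$$|\Delta|\ge C\,\bar\sigma\,\frac sm\sqrt\ell .$$

Taking $k=\lfloor s/2\rfloor$ in part (a) gives alternatives that satisfy the sparsity condition of part (b) and have $\Delta\ge\underline\sigma s\sqrt\ell/(6m)$. Hence, when $\bar\sigma/\underline\sigma$ is bounded, the smallest effect that an exact 5% test can detect with power .80 uniformly over this class satisfies

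$$\Delta^\star\asymp\bar\sigma\,\frac sm\sqrt{\log\frac ms}\qquad\text{for all } 2\le s<m/2. \tag{3}$$

When a fixed proportion of DIF is tolerated, $\Delta^\star$ is of the order of the standard error of a single item. Adding items of the same precision does not change this order.

The cost is due to exactness. For $\Sigma=\sigma^2I$ and $\sqrt m<s\le m/4$, Kotekal and Gao (2024) show that $d$ can be estimated with root mean squared error of order $\sigma(s/m)/\sqrt{\log(es^2/m)}$. Subtracting their estimator from the mean of $X$ gives a conservative test of DTF with the same rate. At $s=\lfloor m/4\rfloor$, an exact test thus needs a sample that is larger by a factor of order at least $\log m$.

For $s\le m/12$, the test in part (b) flags items at a multiple of $\bar\sigma\sqrt\ell$ and sums their soft-thresholded effects. For larger $s$ it counts the flagged items. In both cases a uniformly small correction makes the test exact. The main idea is that, under cancellation, the rejection probability equals the probability of a large error in estimating $\sum_i c_i$. The second probability is small for all sparse $c$, whether or not DIF cancels. It can therefore be removed by inclusion and exclusion over sets of items.

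## 5 Exact tests of impact

The hypothesis $d=0$ says that at most $s$ of the means in (1) are non-zero, which is a partial conjunction hypothesis (Benjamini & Heller, 2008). When the $X_i$ are independent, the power limit can be located precisely. Dividing each $X_i$ by its standard error preserves the hypothesis, so take $\Sigma=I$.

For real $x$ and standard normal $\xi$, let $r=\exp(x\xi/2-x^2/4)$. Let $\rho>0$ be the unique solution of $E\min(r,2\rho)=\rho$, and define

$$\kappa(x)=1-E\big[r\,(2\rho-r)_+\big].$$

This function is even and continuous. It takes values in $[0,1]$, and $\kappa(x)\sim x^2/2$ as $x\to0$.

**Theorem 3.** *Let $\Sigma=I$ and $M=\sum_i\kappa(\mu_i)$.*

*(a) If $M<s+1$, every test that is exact for impact satisfies*

$$|\pi(\mu)-\alpha|\le\frac{\sqrt{2M}}{s+1-M}.$$

*(b) If $M>s$, some test that is exact for impact, chosen with knowledge of $\mu$, satisfies*

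$$\pi(\mu)\ge1-\frac{C_\alpha m^2}{(M-s)^3},$$

*where $C_\alpha$ depends only on $\alpha$.*

Suppose that no item exhibits DIF, that $m\to\infty$, and that $s/m\to\epsilon$. The best attainable power against impact $d$ tends to $\alpha$ if $\kappa(d)<\epsilon$, and to one if $\kappa(d)>\epsilon$. Numerically, $\kappa$ crosses 1/2 at about 1.13. Tolerating DIF in any minority of items thus requires an impact of about $1.13\sqrt m$ standard errors of the naive estimate.

For small $\epsilon$ the threshold is asymptotic to $\sqrt{2\epsilon}$. The constant in the condition $\lambda/s<2$ therefore cannot be increased for impact. This threshold is also of larger order than the rate $\epsilon\sqrt{\log(1/\epsilon)}$ in (3). Exact inference about DTF is easier than exact inference about impact, although $\Delta+d$ is simply the expectation of the naive estimate.

## 6 Numerical example

Table 1 evaluates Theorem 1 for tests that tolerate DIF in any minority of items. Its first two rows correspond to the lengths of the simulated and empirical assessments in Halpin (2024b).

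**Table 1.** Upper bounds on the power of any exact 5% test of DTF.

| $m$ | $s$ | Oracle power .80 ($\lambda=7.85$) | Oracle power .95 ($\lambda=13$) |
|---|---|---|---|
| 20 | 9 | .19 | .44 |
| 30 | 14 | .065 | .13 |
| 40 | 19 | .053 | .072 |

*Note*: Entries are computed from Theorem 1 and rounded upward. They hold for every $\Sigma$.

That simulation gave all DIF items the same effect. With exchangeable $\Sigma$ and $k$ such items, $\lambda=m(m-k)\Delta^2/(k\sigma^2)$, and the oracle is the Wald test that uses the true set of DIF items. Table 1 shows that no exact test comes close to it at these effect sizes.

Theorem 1 is nearly sharp at the extreme of this design. Let $k=s=\lfloor(m-1)/2\rfloor$ and $m\to\infty$. Then no exact test has limiting power above $\alpha$ at any fixed $\Delta<\sigma$. On the other hand, the centered means approach $\pm\Delta$. Applying Theorem 3(b) to the vector $Z$ in Equation (4) below gives an exact test of DTF, tuned to this pattern, whose power tends to one when $\kappa(\Delta/\sigma)>1/2$. This holds at $\Delta=1.13\sigma$.

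## 7 Conclusion

This paper has examined how far a Wald test of DTF can be improved if its null rejection rate is to remain correct under DIF cancellation. For well-conditioned covariance matrices, the best worst-case rate is that of an item-by-item analysis. The bounds do not conflict with the simulations in Halpin (2024b), which assessed Type I error only in the absence of DIF. They do imply that a test with greater power must depart from its nominal level somewhere under cancellation.

Several limitations should be noted. The sample size tends to infinity before the number of items does. The lower bounds concern exact equality with the nominal level, and do not cover tests that are only close to it. The constant in (3) has not been determined. Finally, the constructed tests are randomized, and the correction in Theorem 2 has exponentially many terms. They serve to show that the bounds are attainable, and are open to the objections that Perlman and Wu (1999) raised against similar tests. For applied work, the results favor conservative tests of DTF with uniformly controlled error rates.

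## 8 Appendix

### 8.1 From item responses to the normal model

Let $\nu^\circ$ be the DIF-free vector of item parameters. Assume the usual regularity conditions for maximum likelihood, with non-singular information $V^{-1}$. Let $J$ be the Jacobian of $(\delta_1,\dots,\delta_m)$, so that $\Sigma=JVJ^\top$. For each $\mu$, take

$$\nu_n=\nu^\circ+n^{-1/2}VJ^\top\Sigma^{-1}\mu+O(n^{-1}).$$

The remainder adjusts the intercepts $b_{2i}$ so that $\delta_i=\delta^\circ+\mu_i/\sqrt n$ holds exactly.

Write $X_n=\sqrt n(\hat\delta-\delta^\circ\mathbf 1)$. By local asymptotic normality, the log-likelihood ratio of $\nu_n$ to $\nu^\circ$ is

$$\mu^\top\Sigma^{-1}X_n-\tfrac12\mu^\top\Sigma^{-1}\mu+o_p(1).$$

Let $\phi_n$ be any tests based on the item responses. Every subsequence has a further subsequence along which $(\phi_n,X_n)$ converges in distribution under $\nu^\circ$, say to $(\phi_\infty,X)$. By Le Cam's third lemma, the power at $\nu_n$ converges along it to the power of $E[\phi_\infty\mid X]$ in (1), for every $\mu$ (van der Vaart, 1998, chaps. 6, 7 and 15). If the null rejection rates of $\phi_n$ tend to $\alpha$, this limiting test is exact. The bounds therefore apply to the limit superior of the power of $\phi_n$.

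If exactness is required only under uniform DIF, the same argument applies with the slopes held fixed and $V^{-1}$ taken to be the information for the intercepts.

### 8.2 Proof of Theorem 1

The first lemma shows that cancellation makes the power function flat to high order. Its algebraic step is a basic property of star configurations (Geramita et al., 2013), and is proved here for completeness.

**Lemma 1.** *If $\phi$ is exact for DTF, then $E_{d\mathbf 1}[(\phi-\alpha)q(X)]=0$ for every $d$ and every polynomial $q$ of degree at most $s$. If $\phi$ is exact for impact, this holds for $d=0$.*

**Proof of Lemma 1.** Let $\mathcal H_k=\{y\in\mathbb R^k:\sum_i y_i=0\}$. The first step is to show that, for $k\ge s$, a polynomial of degree at most $s$ that vanishes on the $s$-sparse vectors of $\mathcal H_k$ vanishes on all of $\mathcal H_k$.

This is immediate for $k=s$. For $k>s$, induction shows that the polynomial vanishes on each set $\mathcal H_k\cap\{y_i=0\}$. Since $k\ge3$, these are $k$ distinct hyperplanes of $\mathcal H_k$. The polynomial is then divisible by a product of $k>s$ linear forms, so it is zero. The same proof works with $\mathbb R^k$ in place of $\mathcal H_k$.

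Now fix $d$. The analytic function $y\mapsto\pi(d\mathbf 1+y)-\alpha$ vanishes on the cone of $s$-sparse vectors in $\mathcal H_m$, and so does each homogeneous term of its Taylor series. The terms of degree at most $s$ therefore vanish on $\mathcal H_m$. This holds for every $d$, so these identities can also be differentiated in $d$.

Consequently, all derivatives of $\pi-\alpha$ of order at most $s$ vanish at $d\mathbf 1$. These derivatives are the expectations of $\phi-\alpha$ times Hermite polynomials, which span the polynomials of degree at most $s$. For impact, apply the Taylor argument at the origin of $\mathbb R^m$. $\square$

To prove the theorem, let $d'$ attain the minimum that defines $\lambda$, or let $d'=0$ in the case of impact. Take expectations under $N(d'\mathbf 1,\Sigma)$. The likelihood ratio of $\mu$ is $L=\exp(\sqrt\lambda\,\xi-\lambda/2)$, where $\xi$ is a standard normal affine function of $X$. The generating function of the Hermite polynomials gives

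$$\sqrt L=e^{-\lambda/8}\sum_{j\ge0}\frac{(\sqrt\lambda/2)^j}{j!}\,\mathrm{He}_j(\xi).$$

The terms are orthogonal, with squared norms $e^{-\lambda/4}(\lambda/4)^j/j!$.

Let $Q$ be the sum over $j\le s/2$, rescaled so that $EQ^2=1$. Then $E[Q\sqrt L]=\sqrt{1-p}$. Lemma 1 gives $E[\phi Q^2]=\alpha$. By the Cauchy–Schwarz inequality,

$$\sqrt{1-p}=E[\phi Q\sqrt L]+E[(1-\phi)Q\sqrt L]\le\sqrt{\alpha\,\pi(\mu)}+\sqrt{(1-\alpha)(1-\pi(\mu))}.$$

The right side is the cosine of $\arcsin\sqrt{\pi(\mu)}-\arcsin\sqrt\alpha$, which proves the theorem. $\square$

### 8.3 Proof of Theorem 2

**Part (a).** The argument combines Lemma 1 with the second-moment method for random supports (e.g., Baraud, 2002).

The vector $X$ can be written as an $N(\mu,\underline\sigma^2I)$ vector plus independent noise. Averaging $\phi$ over that noise preserves its power function. After rescaling, it is therefore enough to treat $\Sigma=I$ and a common effect $t$ with $t^2\le\ell/4$.

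By translation along $\mathbf 1$, the alternatives may be written as $ty_S$, where $y_S=\mathbf 1_S-(k/m)\mathbf 1$ and $|S|=k$. Let $L_y$ be the likelihood ratio of $N(y,I)$ to $N(0,I)$. The Hermite components of degree $j$ of $L_y$ and $L_{y'}$ have inner product $\langle y,y'\rangle^j/j!$. The degree-$j$ component of the average of $L_{ty_S}$ thus has squared norm $t^{2j}E[O^j]/j!$, where

$$O=\langle y_S,y_{S'}\rangle=|S\cap S'|-k^2/m$$

and $S,S'$ are independent random sets. In particular, $E[O^j]\ge0$.

By Lemma 1, only degrees above $s$ contribute to the average power $\bar\pi$. Since $\mathrm{Var}_0(\phi)\le\alpha$,

$$(\bar\pi-\alpha)^2\le\alpha\sum_{j>s}\frac{(\ell/4)^jE[O^j]}{j!}\le\alpha\,4^{-s-1}Ee^{\ell O}.$$

The moment generating function of a hypergeometric variable is at most that of the corresponding binomial variable (Hoeffding, 1963, Theorem 4). Hence

$$Ee^{\ell O}\le\{1+(k/m)(e^\ell-1)\}^k\le2^s,$$

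and part (a) follows. $\square$

**Part (b).** Two elementary lemmas are used.

**Lemma 2.** *Suppose that $0\le\phi_0\le1$, that $|R|\le\eta\le\alpha$, and that $\phi_0-R$ has mean zero throughout the null hypothesis. Then*

$$\phi=\alpha+\frac{1-\alpha}{1+\eta}(\phi_0-R)$$

*is an exact test, and $\phi\ge\phi_0-2\eta$.*

**Proof of Lemma 2.** The bounds $-\eta\le\phi_0-R\le1+\eta$ give $0\le\phi\le1$. The null mean of $\phi$ is $\alpha$. Finally, $1-\phi=\frac{1-\alpha}{1+\eta}(1+\eta-\phi_0+R)\le1-\phi_0+2\eta$. $\square$

Write $y_T$ for the vector obtained from $y$ by setting the entries outside $T$ to zero.

**Lemma 3.** *There are constants $\gamma_T$, indexed by the sets with $|T|\le s$, such that $F(y)=\sum_T\gamma_TF(y_T)$ for every function $F$ and every $s$-sparse $y$. Moreover,*

$$\Gamma:=\sum_T|\gamma_T|\le\min\{(2em/s)^s,\,3^m\}.$$

**Proof of Lemma 3.** Möbius inversion gives $F(y)=\sum_U\sum_{T\subseteq U}(-1)^{|U\setminus T|}F(y_T)$. The inner sum is zero unless $U$ lies in the support of $y$, so the outer sum can be restricted to $|U|\le s$. This leaves $\sum_{j\le s}2^j\binom mj$ terms, a number that satisfies both bounds. $\square$

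Rescale so that $\bar\sigma=1$. Adding independent $N(0,I-\Pi\Sigma\Pi)$ noise to $\Pi X$ gives

$$Z\sim N(y,I),\qquad y=c-\Delta\mathbf 1. \tag{4}$$

The entries of $y$ always sum to zero, and $y$ is $s$-sparse under the null hypothesis.

Put $\eta=\min(\alpha,\beta/4)$. It is enough to find a test $\phi_0(Z)$, a function $F$ on $\mathbb R^m$, and statistics $r_T(Z)$ with the following properties:

1. $E_y\phi_0=F(y)$ under the null hypothesis.
2. $E_yr_T=F(y_T)$ for all $y$ and all $|T|\le s$.
3. $0\le r_T\le\eta/\Gamma$.
4. $E_y\phi_0\ge1-\beta/2$ at the stated alternatives.

Indeed, Lemma 3 then shows that $R=\sum_T\gamma_Tr_T$ satisfies the conditions of Lemma 2. The resulting exact test has power at least $1-\beta$.

*Case 1: $s\le m/12$.* Let $t=K\sqrt\ell$, with $K\ge4$ to be chosen. Put $\psi(x)=\max\{-t,\min(x,t)\}$ and $h(x)=x-\psi(x)$. Thresholded sums are standard estimators of $\sum_i y_i$ (see Collier et al., 2017), and a noisy version is used here. With independent standard normal variables $\xi_0,\dots,\xi_m$, define

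$$D=\sum_{i=1}^mh(Z_i+\xi_i)+\sqrt{2s}\,\xi_0,$$

$$\phi_0=P(|D|>2st\mid Z),\qquad F(y)=P_y\Big(\big|D-\textstyle\sum_iy_i\big|>2st\Big).$$

Property 1 holds because $\sum_iy_i=0$.

Next, let $r_T=P(|D_T|>2st\mid Z)$, where

$$D_T=\sum_{i\in T}\{2\xi_i-\psi(Z_i+\xi_i)\}+\sum_{i\notin T}h(\sqrt2\,\xi_i)+\sqrt{2s-2|T|}\;\xi_0 .$$

To verify property 2, let $e_i$ and $e_i'$ be independent $N(0,2)$ variables. When $Z$ has mean $y_T$, splitting up the term $\sqrt{2s}\,\xi_0$ shows that $D-\sum_{i\in T}y_i$ is distributed as

$$\sum_{i\in T}\{e_i+e_i'-\psi(y_i+e_i)\}+\sum_{i\notin T}h(e_i)+\sqrt{2s-2|T|}\;\xi_0 .$$

The pair $(y_i+e_i,\;e_i+e_i')$ is normal with means $(y_i,0)$, variances $(2,4)$, and covariance 2. So is the pair $(Z_i+\xi_i,\;2\xi_i)$ when $Z$ has mean $y$. The last display therefore has the distribution of $D_T$ under $y$, which is property 2.

For property 3, note that the terms in $\psi$ contribute at most $st$ to $|D_T|$. Whatever the value of $Z$, the event $|D_T|>2st$ thus requires

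$$\Big|N+\sum_{i\notin T}h(\sqrt2\,\xi_i)\Big|>st,$$

where $N$ is an independent centered normal variable with variance at most $4s$. Because $h(x)\le(x-t)_+$,

$$E\exp\{t\,h(\sqrt2\,\xi_i)/4\}\le1+e^{-3t^2/16}\le1+s/m.$$

By symmetry and Chernoff's bound with parameter $t/4$,

$$r_T\le2\exp(-st^2/4+st^2/8+s)=2\exp(s-sK^2\ell/8).$$

Since $\Gamma\le(2e)^se^{s\ell}$ and $\ell\ge\log12$, property 3 holds once $K$ exceeds a constant depending only on $\eta$.

For property 4, assume by symmetry that $\Delta\ge5st/m$. Put $\Delta'=\min(\Delta,t/2)$, which is also at least $5st/m$. The function $g(x)=E\psi(x+e_1)$ is odd and increasing. On $[0,t/2]$ its derivative is at least $P(|e_1|<t/2)\ge.9$. At least $m-s$ entries of $y$ equal $-\Delta$, so

$$ED-2st=-\sum_ig(y_i)-2st\ge.9(m-s)\Delta'-3st\ge m\Delta'/5 .$$

The function $h$ is 1-Lipschitz, so each $h(Z_i+\xi_i)$ has variance at most 2, and $\mathrm{Var}(D)\le3m$. If $\Delta\le t/2$, an item without DIF has variance at most

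$$E(|e_1|-t/2)_+^2\le2e^{-t^2/16}\le2s/m,$$

and so $\mathrm{Var}(D)\le6s$. Chebyshev's inequality bounds $1-E\phi_0$ by $6/(st^2)$ when $\Delta\le t/2$, and by $300/(mt^2)$ otherwise. Both are at most $\beta/2$ for large $K$. Any $C\ge5K$ is then sufficient.

*Case 2: $s>m/12$.* Let $\phi_0$ indicate that at least $(1+\zeta)m/2$ of the $|Z_i|$ exceed a constant $t$, and let $F(y)=E_y\phi_0$. Let $r_T$ be the conditional expectation of $\phi_0$ after the entries of $Z$ outside $T$ have been replaced by independent standard normal variables. Properties 1 and 2 are immediate.

Since $|T|<m/2$, rejection requires at least $\zeta m/2$ of the replaced entries to exceed $t$ in magnitude. With $p_t=P(|\xi_1|\ge t)$, this gives

$$r_T\le2^mp_t^{\zeta m/2}.$$

Choosing $t$ so that $6p_t^{\zeta/2}\le\eta$ yields property 3.

If $|\Delta|\ge2t$, failure to reject requires at least $\zeta m/2$ items without DIF to have errors of magnitude at least $t$. The same bound applies, which yields property 4. In this case $(s/m)\sqrt\ell\ge\sqrt{\log2}/12$, so a sufficiently large $C$ ensures that $|\Delta|\ge2t$. $\square$

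### 8.4 Proof of Theorem 3

By completeness of the normal location family, exactness for impact is equivalent to $E_0[\phi\mid X_T]=\alpha$ for all $|T|\le s$. In computer science, $\phi-\alpha$ is called a resilient function, and its duality with $L^1$ approximation is known (Dachman-Soled et al., 2015). The polynomials used in part (a) are modeled on the complex geodesics of the $\ell^1$ ball (Jarnicki et al., 1993). No result from these papers is needed.

**Part (a).** Omit the item subscript for now, and let $r=\exp(\mu X/2-\mu^2/4)$ with $X$ standard normal. Then $Er^2=1$. For complex $z$, define

$$f(z)=\begin{cases}\{\rho+z(r-\rho)\}^2,&r\le2\rho,\\ \rho^2(1-z)^2+zr^2,&r>2\rho,\end{cases}\qquad u=\begin{cases}2(r-\rho)^2,&r\le2\rho,\\ r^2-2\rho^2,&r>2\rho.\end{cases}$$

Thus $f(0)=\rho^2$ and $f(1)=r^2$. Let $v=\min(r,2\rho)-\rho$, which has mean zero. The identity $u+2\rho v=r^2-r(2\rho-r)_+$ gives $Eu=\kappa(\mu)$, so that $0\le\kappa\le1$. It also gives the expansion of $\kappa$ at zero, since there $\rho=1+O(\mu^2)$ and the event $r>2\rho$ is exponentially unlikely.

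For $z=e^{i\omega}$, the following relations hold almost surely:

$$|f|=r^2-\rho v|1-z|^2,\qquad |f|\,\frac{zf'}{f}=2\rho vz+u,\qquad\frac{|f'|^2}{|f|}\le2u. \tag{5}$$

When $r\le2\rho$, all three follow by expanding the square. When $r>2\rho$, the identity $(1-z)^2=-z|1-z|^2$ gives $f=z|f|$, from which the first two follow. In that case also $f'=|f|+2i\rho^2\sin\omega$ and $|f|\ge2\rho^2(1+\cos\omega)$. Hence

$$|f'|^2/|f|\le|f|+2\rho^2(1-\cos\omega)=r^2\le2u.$$

Restore the subscripts and consider the polynomial

$$\Psi(z)=E_0\Big[(\phi-\alpha)\prod_if_i(z)\Big],$$

for which $\Psi(1)=\pi(\mu)-\alpha$. Each $f_i(0)$ is constant, so the coefficient of $z^j$ in the product is a sum of functions of at most $j$ coordinates. By exactness, $\Psi$ has no terms of degree $s$ or less.

For $|z|=1$, Equation (5) shows that $\prod_i|f_i(z)|$ is a probability density with respect to $N(0,I)$. Under this density the variables $zf_i'/f_i$ are independent, with means $\kappa(\mu_i)$ and second absolute moments at most $2\kappa(\mu_i)$. It follows that

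$$|z\Psi'(z)-M\Psi(z)|\le\sqrt{2M}\qquad(|z|=1).$$

By the Schwarz lemma, the left side is at most $\sqrt{2M}\,x^{s+1}$ at $z=x\in[0,1]$. Since $M<s+1$,

$$|\Psi(1)|=\Big|\int_0^1\{x^{-M}\Psi(x)\}'\,dx\Big|\le\sqrt{2M}\int_0^1x^{s-M}dx=\frac{\sqrt{2M}}{s+1-M}.\qquad\square$$

**Part (b).** Put $m_0=m-s$, $G=M-s$, $A=G/4$, and $\varepsilon=G/(2m)$. Define item scores $w_i$ by

$$\frac1{1+w_i}=(1-\varepsilon)\min\Big(\frac{r_i}{2\rho_i},1\Big)+\frac\varepsilon2 .$$

Then $0<w_i\le W:=4m/G$, and $E_0[(1-w_i)/(1+w_i)]=0$.

By convexity, $w_i\le(1-\varepsilon)(2\rho_i/r_i-1)_++\varepsilon$. Multiplying by the likelihood ratio $r_i^2$ and taking expectations gives $E_\mu w_i\le1-(1-\varepsilon)\kappa(\mu_i)$. Under $\mu$, the sum $\sum_iw_i$ thus has mean at most $m_0-2A$ and variance at most $Wm$.

Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals one on $(-\infty,-1]$ and zero on $[0,\infty)$. Let

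$$\phi_0=\chi\Big(\frac{\sum_iw_i-m_0}{A}\Big).$$

Chebyshev's inequality gives $E_\mu\phi_0\ge1-64m^2/G^3$.

To make this test exact, introduce the Blaschke product

$$B(z)=\prod_{i=1}^m\frac{(1+z)-w_i(1-z)}{(1+z)+w_i(1-z)}=\sum_{j\ge0}B_jz^j .$$

Each factor is analytic near the closed unit disc, and has modulus one on its boundary. The factors are independent. Under the null hypothesis, at least $m_0$ of them have an expectation that vanishes at $z=0$, so $EB_j=0$ for $j<m_0$. Consequently,

$$Y=\sum_{j\ge0}\chi\Big(\frac{j-m_0}{A}\Big)B_j$$

has mean zero throughout the null hypothesis. It remains to show that $Y$ is uniformly close to $\phi_0$.

The function $\chi_1(x)=\chi\{(x-m_0)/A\}-\chi(x/A)$ is smooth with compact support, and its second term vanishes for $x\ge0$. Write $\chi_1(x)=\int\hat\chi_1(\omega)e^{i\omega x}d\omega$. Then

$$Y-\phi_0=\int\hat\chi_1(\omega)\big\{B(e^{i\omega})-e^{i\omega\sum_jw_j}\big\}\,d\omega .$$

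The third derivative of $\chi_1$ is a difference of two translates of $A^{-3}\chi'''(\cdot/A)$. Therefore $\int|\omega|^3|\hat\chi_1(\omega)|\,d\omega\le C_0A^{-3}$ for an absolute constant $C_0$.

At $z=e^{i\omega}$, a factor of $B$ has phase $\vartheta(\omega)=2\arctan\{w\tan(\omega/2)\}$. For $|\omega|\le3/2$,

$$|\vartheta'(\omega)-w|=\frac{w\,|1-w^2|\sin^2(\omega/2)}{\cos^2(\omega/2)+w^2\sin^2(\omega/2)}\le\frac{W^3\omega^2}2 .$$

The factor is thus within $W^3|\omega|^3$ of $e^{iw\omega}$. This also holds for $|\omega|>3/2$, where the bound exceeds 2. Summing over the factors gives

$$|Y-\phi_0|\le\eta:=C_0\,mW^3/A^3=4^6C_0\,(m^2/G^3)^2 .$$

If $\eta\le\alpha$, Lemma 2 with $R=\phi_0-Y$ gives an exact test with power at least $1-64m^2/G^3-2\eta$. This implies the stated bound, because $\eta\le\sqrt\eta$. If $\eta>\alpha$, the stated bound is negative for a sufficiently large $C_\alpha$, and the constant test $\phi=\alpha$ satisfies it. $\square$
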